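\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A short proof of the i.i.d.\ representation of the nonparametric latency estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The almost sure i.i.d.\ representation of the kernel latency estimator in mixture cure models, due to L\'opez-Cheda, J\'acome and Cao, is proved directly from the definition of the estimator. No earlier result on the Beran estimator or on the incidence estimator is used. The proof needs fewer assumptions, is uniform in time, and gives a remainder that is never of larger order than the original one. A sign in the published statement is corrected. The asymptotic mean squared error and the limit distribution are then deduced.
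\end{abstract}

\section{Introduction}
\label{sec:1}

In many survival studies some subjects will never experience the event of interest. The mixture cure model of \cite{Boag} describes such a population through the probability of cure, or \emph{incidence}, and the survival function of the uncured, or \emph{latency}. With a continuous covariate, both can be estimated from the conditional product-limit estimator of \cite{Beran}. This was done by \cite{Xu} for the incidence and by \cite{LCincidence} for the latency.

The main theorem of \cite{LClatency}, henceforth LJC, writes the error of the latency estimator as a sum of i.i.d.\ terms plus an almost sure remainder of order $(\ln n/(nh))^{3/4}$. Its proof combines the strong representation of the Beran estimator by \cite{Iglesias}, the version of that representation at the largest uncensored time by \cite{LCincidence}, and two rates of iterated logarithm type. Most of the work lies in those results.

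The difficult part of any such representation is a quadratic term, in which one empirical error is integrated against another. The classical treatment goes back to \cite{LoSingh}: the time axis is cut into small cells and the oscillations of the empirical processes are bounded on each cell. For representations with covariates see also \cite{GMCS}, \cite{VKV} and \cite{DuAkritas}, and for cure models \cite{Chown}. Recently \cite{Bladt} used $U$-statistic processes to obtain a representation in probability, for a fixed design and growing time intervals.

The present paper treats the quadratic term as a stochastic integral. Martingale methods for product-limit estimators are classical \citep{Gill}, and they were used to prove weak convergence with covariates by \cite{McKeague} and \cite{LiDoss}. The closest argument that we know is that of \citet[Appendix S.4]{Cui}. For the Kaplan--Meier estimator without covariates, they truncate the predictable integrand and apply Freedman's inequality, which gives an almost sure remainder $O(\ln n/n)$. We use the same principle. The additional obstacle with kernel weights is that the subjects near $x$ do not have the hazard at $x$. The resulting drift needs only a crude $O(h)$ bound, because it multiplies an error of order $(\ln n/(nh))^{1/2}$, and the bandwidth condition of LJC says precisely that $h=O((\ln n/(nh))^{1/4})$.

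Two further observations shorten the argument. The Beran estimator does not change when the weights are rescaled, so the covariate density never has to be estimated. Moreover, the incidence estimator is the Beran estimator at a \emph{fixed} time, so the largest uncensored time never has to be studied. The resulting proof uses no oscillation modulus, $U$-statistic or law of the iterated logarithm. It contains two tail bounds, both derived below from $e^v\le 1+v+v^2$ for $|v|\le1$. Apart from calculus, it relies only on the martingale property of compensated counting processes, the Markov and Doob inequalities, and the Borel--Cantelli lemma.

Section \ref{sec:2} sets up the model and states the representation, its two consequences and the correction of the sign. All proofs are in the Appendix.

\section{Main results}
\label{sec:2}

\subsection{Notation and estimators}

Let $X$ be a real covariate with density $m$ and support $D$. Let $Y\in[0,\infty]$ be the time to the event, with $Y=\infty$ for a cured subject, and let $C\ge0$ be the censoring time. The data are i.i.d.\ copies $(X_i,T_i,\delta_i)$, $i=1,\dots,n$, of $(X,T,\delta)$, where $T=\min\{Y,C\}$ and $\delta=1\{Y\le C\}$. With $p(x)=P(Y<\infty|X=x)$, the survival function $S(t|x)=P(Y>t|X=x)$ and the latency $S_0(t|x)=P(Y>t|Y<\infty,X=x)$ are related by
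\[
S(t|x)=1-p(x)+p(x)S_0(t|x).
\]
We write $H(t|x)=P(T\le t|X=x)$, $H^1(t|x)=P(T\le t,\delta=1|X=x)$ and $G(t|x)=P(C\le t|X=x)$, and we put
\[
\tau_0=\sup_{y\in D}\,\sup\{t:S_0(t|y)>0\},\qquad \tau_G(x)=\sup\{t:G(t|x)<1\}.
\]

For a kernel $K$ and a deterministic bandwidth $h=h_n>0$, the Beran estimator is
\begin{equation}
\label{eq:beran}
\hat S_h(t|x)=\prod_{i:\,T_i\le t,\ \delta_i=1}
\left(1-\frac{K((x-X_i)/h)}{\sum_{j}1\{T_j\ge T_i\}K((x-X_j)/h)}\right),
\end{equation}
with the convention $0/0=0$. The incidence and the latency are estimated by
\[
1-\hat p_h(x)=\hat S_h(\infty|x),\qquad
\hat S_{0,h}(t|x)=\frac{\hat S_h(t|x)-(1-\hat p_h(x))}{\hat p_h(x)}.
\]

\subsection{Theoretical results}

As in LJC, the point $x$ is fixed. We assume the following for some compact interval $U$ with $x$ in its interior.

\begin{enumerate}[({C}1)]
\item For $y\in U$, the variables $Y$ and $C$ are independent given $X=y$. Moreover $m(x)>0$, $0<p(x)<1$ and $\tau_0<\tau_G(x)$.
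\item The functions $m(y)$, $H(t|y)$ and $H^1(t|y)$ have first and second derivatives in $y$ that are continuous and bounded on $[0,\infty)\times U$.
\item For $y\in U$, the distribution $H(\cdot|y)$ has no atoms and $H^1(\cdot|y)$ has a density $f^1(\cdot|y)$. There is a constant $L$ such that $|f^1(t|y)-f^1(t|x)|\le L|y-x|$ on $[0,\tau_0]\times U$.
\item $K$ is a bounded symmetric density, equal to zero outside $(-1,1)$.
\end{enumerate}

These conditions are implied by those of LJC at every point $x$ of their interval $I$. Condition (C1) comes from their (A2) and (A3a) and from their model, in which $S(\cdot|x)$ is improper and $p(x)$ is a denominator. Condition (C2) is (A4)--(A5), condition (C3) follows from (A1) and the bounded mixed derivative in (A8), and (C4) follows from (A11). Their assumptions (A3b), (A6), (A7), (A9), (A10) and (A12) are not needed. The last of these asks for a density bounded away from zero on all of $[0,\infty)$, and so cannot be taken literally.

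The representation involves the quantities
\begin{gather*}
\tilde B_{h,i}(x)=\frac{1}{nh\,m(x)}K\left(\frac{x-X_i}{h}\right),\qquad
a_1(t)=\frac{S(t|x)}{p(x)},\qquad
a_2(t)=\frac{(1-p(x))(1-S(t|x))}{p^2(x)},\\
\xi(T,\delta,t,x)=\frac{1\{T\le t,\delta=1\}}{1-H(T|x)}-\int_0^t\frac{1\{u\le T\}\,dH^1(u|x)}{(1-H(u|x))^2}.
\end{gather*}

\begin{thm}
\label{thm:iid}
Assume (C1)--(C4), $\ln n/(nh)\to0$ and $h=O((\ln n/n)^{1/5})$. Let
\begin{equation}
\label{eq:eta}
\eta_h(T_i,\delta_i,X_i,t,x)=\tilde B_{h,i}(x)\big[-a_1(t)\,\xi(T_i,\delta_i,t,x)+a_2(t)\,\xi(T_i,\delta_i,\infty,x)\big].
\end{equation}
Then, almost surely,
\[
\sup_{t\ge0}\left|\hat S_{0,h}(t|x)-S_0(t|x)-\sum_{i=1}^n\eta_h(T_i,\delta_i,X_i,t,x)\right|
=O\left(\frac{\ln n}{nh}+h\left(\frac{\ln n}{nh}\right)^{1/2}\right).
\]
In particular, the remainder is $O\big((\ln n/(nh))^{3/4}\big)$ almost surely.
\end{thm}

This contains Theorem 1 of LJC, except that the second term of (\ref{eq:eta}) is printed there with a minus sign. Remark \ref{rem:sign} below shows that the change is necessary.

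To state the consequences, let $d_K=\int v^2K(v)\,dv$, $c_K=\int K^2(v)\,dv$ and $\Phi(y,t,x)=E[\xi(T,\delta,t,x)|X=y]$. With primes on $\Phi$ denoting derivatives in $y$, put
\begin{gather*}
\beta(t)=\Phi''(x,t,x)+2\Phi'(x,t,x)\frac{m'(x)}{m(x)},\qquad
\gamma(t)=\int_0^t\frac{dH^1(u|x)}{(1-H(u|x))^2},\\
B(t,x)=-a_1(t)\beta(t)+a_2(t)\beta(\infty),\\
V(t,x)=\frac{a_1^2(t)\gamma(t)+a_2^2(t)\gamma(\infty)-2a_1(t)a_2(t)\gamma(t)}{m(x)}.
\end{gather*}
Following LJC, the asymptotic mean squared error (AMSE) is the second moment of the i.i.d.\ sum in Theorem \ref{thm:iid}.

\begin{thm}
\label{thm:amse}
Under the conditions of Theorem \ref{thm:iid}, for every $t\ge0$,
\[
AMSE(\hat S_{0,h}(t|x))=\frac{h^4}{4}d_K^2B^2(t,x)+\frac{c_K}{nh}V(t,x)+o(h^4)+O\left(\frac hn\right).
\]
\end{thm}

\begin{thm}
\label{thm:clt}
Assume (C1)--(C4), $(\ln n)^2/(nh)\to0$ and $nh^5\to\kappa^5$ with $0\le\kappa<\infty$. Then, for every $t\ge0$,
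\[
\sqrt{nh}\left(\hat S_{0,h}(t|x)-S_0(t|x)\right)\xrightarrow{d}
N\left(\tfrac12\kappa^{5/2}d_KB(t,x),\ c_KV(t,x)\right).
\]
\end{thm}

\begin{rem}
\label{rem:sign}
The minus sign in LJC arises in their term $A_{21}$, where the expansion of $(1-\hat p_h)-(1-p)$ is inserted for $\hat p_h-p$. To see that it cannot stand, take any model satisfying (C1)--(C4), any $t$ with $S(t|x)<1$, and $h=n^{-1/4}$. If the representation held with both signs, subtraction would give
\[
\sqrt{nh}\sum_{i=1}^n\tilde B_{h,i}(x)\,\xi(T_i,\delta_i,\infty,x)\to0\quad\text{a.s.}
\]
However, the proofs of Theorems \ref{thm:amse} and \ref{thm:clt}, with $(a_1,a_2)$ replaced by $(0,1)$, show that this sum has a normal limit with variance $c_K\gamma(\infty)/m(x)>0$. In the notation of LJC, the corrected constants are $B=B_2-B_1$ and $V=V_1+V_2-2V_3$. As a check, without censoring on $[0,\tau_0]$ our $V$ reduces to the binomial expression $S_0(t|x)(1-S_0(t|x))/(p(x)m(x))$. The factors $d_K^2$ in Theorem \ref{thm:amse} and $1/2$ in Theorem \ref{thm:clt} agree with the proofs in LJC, although not with the statements printed there.
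\end{rem}

\section*{Appendix}

Write $\tau=\tau_0$, $R(u)=1-H(u|x)$ and $H^1(u)=H^1(u|x)$, and let $\|\cdot\|$ be the supremum norm on $[0,\tau]$. Almost surely no uncensored time exceeds $\tau$. Hence $\hat S_h(t|x)$, $S(t|x)$ and $\xi(T_i,\delta_i,t,x)$ are constant for $t\in[\tau,\infty]$. It is therefore enough to consider $t\le\tau$, and
\begin{equation}
\label{eq:tau}
1-\hat p_h(x)=\hat S_h(\tau|x),\qquad 1-p(x)=S(\tau|x).
\end{equation}

By (C1), $\tau$ is finite and $\theta=R(\tau)/2=(1-p(x))(1-G(\tau|x))/2$ is positive. Shrink $U$ so that $1-H(\tau|y)\ge\theta$ on $U$. The hazard $\lambda(u|y)=f^1(u|y)/(1-H(u|y))$ then has integral at most $1/\theta$ over $[0,\tau]$, and (C2)--(C3) give
\begin{equation}
\label{eq:lip}
\int_0^\tau|\lambda(u|y)-\lambda(u|x)|\,du\le\frac{L\tau|y-x|}{\theta}+\frac{\|H(\cdot|y)-H(\cdot|x)\|}{\theta^2}=O(|y-x|).
\end{equation}
Put $\Lambda(t)=\int_0^t\lambda(u|x)\,du=\int_0^t dH^1/R$. By conditional independence, $S(t|x)=e^{-\Lambda(t)}$.

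For large $n$, subjects with $X_i\notin U$ have zero weight and can be omitted from all sums. The others have almost surely distinct times $T_i$. For them define
\[
N_i(t)=1\{T_i\le t,\delta_i=1\},\qquad A_i(t)=\int_0^t1\{T_i\ge u\}\lambda(u|X_i)\,du,\qquad M_i=N_i-A_i.
\]
We use the filtration generated by all the covariates and by the failures and censorings up to time $t$. In this filtration $M_i$ is a martingale, and so is $\int_0^t g\,dM_i$ for any bounded, adapted, left-continuous process $g$ \citep[Chapter 1]{FH}.

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:iid}.}
Let
\[
w_i=\tilde B_{h,i}(x),\qquad \omega=\frac{\sup K}{nh\,m(x)},\qquad \varepsilon=(\omega\ln n)^{1/2}.
\]
Then $0\le w_i\le\omega$, and the bandwidth conditions say that $\varepsilon\to0$ and $h^2=O(\varepsilon)$. Throughout, $n$ is large, and the constants in $O(\cdot)$ are deterministic and do not depend on $t$. Define
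\[
\hat R(u)=\sum_iw_i1\{T_i\ge u\},\qquad \hat H^1(u)=\sum_iw_iN_i(u),\qquad W(t)=\sum_iw_i\,\xi(T_i,\delta_i,t,x).
\]

\medskip
\noindent\emph{Step 1: first-order bounds.}
Fix $u$, and let $Q$ be either $\hat R(u)$ or $\hat H^1(u)$. By (C2) and the symmetry of $K$,
\[
E\hat H^1(u)=\frac1{m(x)}\int K(v)\,m(x-hv)H^1(u|x-hv)\,dv=H^1(u)+O(h^2),
\]
and likewise $E\hat R(u)=R(u)+O(h^2)$, uniformly in $u$. In particular $EQ\le2$. Since $Q$ is a sum of independent terms with values in $[0,\omega]$, the inequality $e^v\le1+v+v^2$ gives, for $s=\pm\varepsilon/\omega$,
\[
Ee^{s(Q-EQ)}\le\exp(s^2\omega\,EQ)\le n^2 .
\]
As $|s|\varepsilon=\ln n$, Markov's inequality yields $P(|Q-EQ|>5\varepsilon)\le2n^{-3}$.

Apply this at points $0=u_0\le\dots\le u_n=\tau$ between which $H(\cdot|x)$, and hence $H^1$, increases by at most $1/n=O(\varepsilon)$. The functions $\hat R$, $R$, $\hat H^1$ and $H^1$ are monotone. So, on an event $\Omega_n$ of probability $1-O(n^{-2})$,
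\[
\|\hat R-R\|+\|\hat H^1-H^1\|=O(\varepsilon).
\]
On $\Omega_n$ we therefore have $\hat R\ge\theta$ on $[0,\tau]$, $\sum_iw_i=\hat R(0)\le2$ and $\sum_iw_i^2\le2\omega$. On the same event,
\begin{equation}
\label{eq:W}
W(t)=\int_0^t\frac{d\hat H^1-\hat R\,d\Lambda}{R}
=\int_0^t\frac{d(\hat H^1-H^1)}{R}-\int_0^t\frac{\hat R-R}{R}\,d\Lambda=O(\varepsilon),
\end{equation}
where the first integral on the right is integrated by parts, $1/R$ being monotone and bounded.

\medskip
\noindent\emph{Step 2: the remainder as a single integral.}
The factors in (\ref{eq:beran}) equal $1-w_i/\hat R(T_i)$. On $\Omega_n$ we have $w_i/\hat R(T_i)\le\omega/\theta\le1/2$ for $T_i\le\tau$. Since $|\ln(1-v)+v|\le v^2$ on $[0,1/2]$, it follows that $-\ln\hat S_h(t|x)=\int_0^td\hat H^1/\hat R+O(\omega)$. Subtracting $\Lambda(t)=-\ln S(t|x)$ and $W(t)$, we obtain on $\Omega_n$
\begin{equation}
\label{eq:rem}
-\ln\frac{\hat S_h(t|x)}{S(t|x)}-W(t)=\int_0^t\phi\,\big(d\hat H^1-\hat R\,d\Lambda\big)+O(\omega),
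\qquad \phi=\frac1{\max\{\hat R,\theta\}}-\frac1R .
\end{equation}
On $\Omega_n$ the maximum equals $\hat R$ and $\|\phi\|=O(\varepsilon)$. On the whole sample space, $\phi$ is adapted, left-continuous and bounded in absolute value by $1/\theta$.

\medskip
\noindent\emph{Step 3: bounding the integral.}
The integral in (\ref{eq:rem}) equals
\[
\sum_iw_i\int_0^t\phi\,dM_i+\sum_iw_i\int_0^t\phi(u)1\{T_i\ge u\}\big(\lambda(u|X_i)-\lambda(u|x)\big)\,du .
\]
Since $w_i=0$ unless $|X_i-x|\le h$, the second sum is $O(h\varepsilon)$ on $\Omega_n$, by (\ref{eq:lip}). For the first sum, apply Lemma \ref{lem:exp} below with $g_i=\theta w_i\phi/\omega$, and recall that $A_i(\tau)\le1/\theta$. With probability at least $1-2n^{-2}$,
\[
\sup_{t\le\tau}\left|\sum_iw_i\int_0^t\phi\,dM_i\right|\le\frac{2\omega\ln n}{\theta}+\frac{\|\phi\|^2}{\omega}\sum_iw_i^2 ,
\]
and the right-hand side is $O(\varepsilon^2)$ on $\Omega_n$. The exceptional probabilities are summable. By the Borel--Cantelli lemma, almost surely for all large $n$, we have both (\ref{eq:W}) and
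\begin{equation}
\label{eq:log}
\ln\hat S_h(t|x)-\ln S(t|x)=-W(t)+O(\varepsilon^2+h\varepsilon),\qquad 0\le t\le\tau.
\end{equation}

\medskip
\noindent\emph{Step 4: the latency.}
Let $\psi(z_1,z_2)=1-(1-e^{z_1})/(1-e^{z_2})$. By (\ref{eq:tau}),
\[
S_0(t|x)=\psi\big(\ln S(t|x),\ln S(\tau|x)\big),\qquad
\hat S_{0,h}(t|x)=\psi\big(\ln\hat S_h(t|x),\ln\hat S_h(\tau|x)\big).
\]
The two arguments differ by $O(\varepsilon)$, by (\ref{eq:W}) and (\ref{eq:log}). The gradient of $\psi$ at the first of them is $(a_1(t),-a_2(t))$. The second derivatives of $\psi$ are bounded on the convex set $\{z_1\le0,\ z_2\le\frac12\ln(1-p(x))\}$, which contains both arguments. Taylor's formula and (\ref{eq:log}) now give, uniformly in $t$,
\[
\hat S_{0,h}(t|x)-S_0(t|x)=-a_1(t)W(t)+a_2(t)W(\tau)+O(\varepsilon^2+h\varepsilon).
\]
This is the stated representation. Finally, $h=O(\varepsilon^{1/2})$ gives $\varepsilon^2+h\varepsilon=O(\varepsilon^{3/2})$, and $\varepsilon^{3/2}$ is a constant multiple of $(\ln n/(nh))^{3/4}$. \qed

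\bigskip
The lemma used in Step 3 is a form of the standard exponential martingale bound \citep[compare][]{Freedman,vdG}. We include its proof.

\begin{lem}
\label{lem:exp}
Let $g_i$ be adapted, left-continuous processes with $|g_i|\le1$. With probability at least $1-2n^{-2}$,
\[
\sup_{t\le\tau}\left|\sum_i\int_0^tg_i\,dM_i\right|\le2\ln n+\sum_i\int_0^\tau g_i^2\,dA_i .
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:exp}.}
Let
\[
Z(t)=\exp\left\{\sum_i\int_0^tg_i\,dN_i-\sum_i\int_0^t(e^{g_i}-1)\,dA_i\right\}.
\]
When $N_i$ jumps, $Z$ is multiplied by $e^{g_i}$, and no two of the $N_i$ jump together. Between jumps, $dZ=-Z\sum_i(e^{g_i}-1)\,dA_i$. Hence
\[
Z(t)=1+\sum_i\int_0^tZ(u-)\big(e^{g_i(u)}-1\big)\,dM_i(u).
\]
For fixed $n$ the integrands are bounded, so $Z$ is a positive martingale with mean one. By Doob's maximal inequality, $P(\sup_{t\le\tau}Z(t)\ge n^2)\le n^{-2}$. On the other hand, $e^{g_i}-1\le g_i+g_i^2$ implies
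\[
\ln Z(t)\ge\sum_i\int_0^tg_i\,dM_i-\sum_i\int_0^\tau g_i^2\,dA_i .
\]
This bounds the sum from above. Replacing $g_i$ by $-g_i$ bounds it from below. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:amse}.}
The i.i.d.\ sum is $J_n=\sum_iw_i\,\zeta(T_i,\delta_i)$, where
\[
\zeta(T,\delta)=-a_1(t)\,\xi(T,\delta,t,x)+a_2(t)\,\xi(T,\delta,\tau,x).
\]
For $k=1,2$, the conditional moment $\mu_k(y)=E[\zeta^k(T,\delta)|X=y]$ equals
\[
\int_0^\tau\zeta^k(u,1)\,dH^1(u|y)+\int_0^\tau\zeta^k(u,0)\,d(H-H^1)(u|y)+\zeta^k(\tau,0)(1-H(\tau|y)).
\]
The integrands have bounded variation and do not depend on $y$. Integration by parts and (C2) show that $\mu_k$ is twice continuously differentiable, and the same argument applies to $\Phi(\cdot,t,x)$.

Given $X_1=x$, we have $\xi(T_1,\delta_1,t,x)=\int_0^tdM_1/R$. This is a martingale in $t$ with mean zero. The isometry $E(\int g\,dM_1)^2=E\int g^2\,dA_1$, valid for bounded predictable $g$ \citep[Chapter 2]{FH}, shows that its variance is $\gamma(t)$. Its values at $t$ and $\tau$ then also have covariance $\gamma(t)$. Therefore $\mu_1(x)=0$ and $\mu_2(x)=m(x)V(t,x)$. Taylor's formula and the symmetry of $K$ give
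\begin{align}
EJ_n&=\frac1{m(x)}\int K(v)\,(m\mu_1)(x-hv)\,dv=\frac{h^2}2d_KB(t,x)+o(h^2),\label{eq:mean}\\
\operatorname{Var}J_n&=\frac1{nh\,m^2(x)}\int K^2(v)\,(m\mu_2)(x-hv)\,dv-\frac{(EJ_n)^2}{n}
=\frac{c_KV(t,x)}{nh}+O\left(\frac hn\right).\label{eq:var}
\end{align}
The result follows from $EJ_n^2=(EJ_n)^2+\operatorname{Var}J_n$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:clt}.}
Theorem \ref{thm:iid} applies. After multiplication by $\sqrt{nh}$, its remainder is $O(\ln n/\sqrt{nh}+h\sqrt{\ln n})=o(1)$ almost surely. By (\ref{eq:mean}) and (\ref{eq:var}), the mean and variance of $\sqrt{nh}\,J_n$ converge to the stated values. Its independent summands are bounded by a constant times $(nh)^{-1/2}$, which tends to zero. If $V(t,x)>0$, Lindeberg's condition therefore holds and the central limit theorem applies. If $V(t,x)=0$, the limit is a point mass and Chebyshev's inequality suffices. \qed

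\end{document}
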